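# Solution Sets of Monotone Hammerstein Type Equations and Sharp Hölder Thresholds in $\ell_p$ and $L_p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study which sets are solution sets of $u+KFu=0$, where $F:X\to X^*$ and $K:X^*\to X$ are monotone. We characterize them for continuous mappings in reflexive real Banach spaces, and for Lipschitz mappings in separable reflexive spaces. In $\ell_p$, $1<p<\infty$, $p\ne2$, the Lipschitz solution sets are exactly the finite-dimensional closed convex sets. For continuous mappings in $\ell_p$, $p>2$, bounded sequences of approximate solutions are relatively compact if $F$ is locally Hölder of exponent greater than $1/(p-1)$. This fails at the exponent $1/(p-1)$, even for exact solutions and linear $K$. We also find the critical exponent for $p<2$, and the critical exponents in $L_p[0,1]$, $p\neq2$, above which a bounded sequence of solutions that converges in measure converges in norm.

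*2020 Mathematics Subject Classification.* 47H05, 47H30, 47J05, 46B20.

*Key words and phrases.* Hammerstein type equations, monotone mapping, solution set, Hölder continuity, compactness, strong convergence.

## 1. INTRODUCTION

Throughout, $X$ is a reflexive real Banach space with dual $X^*$. We take $1<p<\infty$ and write $p'=p/(p-1)$ and $L_p=L_p[0,1]$. We call a mapping $F:X\to X^*$

(a) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;

(b) *skew* if it is bounded and linear, and $\langle Fx,x\rangle=0$ for all $x$;

(c) *$\alpha$-Hölder* if $\|Fx-Fy\|\le M\|x-y\|^\alpha$ for some $M$ and all $x,y$;

(d) *$\alpha$-flat at $u$* if $\|Fx-Fu\|=o(\|x-u\|^\alpha)$ as $x\to u$, and *$\alpha$-flat* if this holds at every $u$.

**Remark 1.1.** A mapping that is locally Hölder of some exponent greater than $\alpha$ is $\alpha$-flat.

For monotone $F:X\to X^*$ and $K:X^*\to X$, consider the Hammerstein type equation
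$$u+KFu=0,\tag{1.1}$$
and denote its solution set by $\operatorname{Sol}(F,K)$.

In 1969, Browder and Gupta [6] proved unique solvability for hemicontinuous $F$ and linear angle-bounded $K$. In 1971, Hess [11] gave another existence and uniqueness theorem for linear $K$. Monotonicity alone does not give uniqueness: if $F=K$ is the rotation of $\mathbb R^2$ through a right angle, then every point is a solution.

In 2012, Bauschke *et al.* [3], building on Passty [16] and Eckstein and Svaiter [7], studied the primal and dual solutions of a sum of two maximal monotone operators in Hilbert space. For (1.1), their results say that the pairs $(u,Fu)$, with $u$ a solution, form a convex set on which the monotonicity inequality is an equality.

Compactness results for such equations usually rest on additional assumptions. Milojević [15] studies the number of solutions of Hammerstein equations through condensing and A-proper mappings. In 2026, Kasyanov [13] obtained properness of nonlinear operators from a Gårding inequality with a compact seminorm.

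In 2023, Belay, Zegeye and Boikanyo [5] introduced the split equality problem of finding $(u,w)$ with
$$u+K_1F_1u=0,\qquad w+K_2F_2w=0,\qquad T_1u=S_1w,\tag{1.2}$$
where $T_1,S_1$ are bounded linear mappings. They passed from Hilbert spaces to reflexive spaces, and from Lipschitz mappings to uniformly continuous ones. The last equation in (1.2) has something to select only when one of the first two has several solutions. This leads to the following question.

**Question 1.1.** Which sets are solution sets of (1.1), and how does the answer depend on the space and on the modulus of continuity of the mappings?

Theorem 3.1 answers this for continuous mappings, and Theorem 3.2 for Lipschitz mappings in separable spaces. In $\ell_2$, every nonempty closed convex set is the solution set of a Lipschitz pair. In $\ell_p$, $p\ne2$, only the finite-dimensional ones are.

Our main results, Theorems 3.3 and 3.4, locate the loss of compactness between these two classes of mappings.

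| Space | Mapping | Critical exponent | Property of bounded sequences of solutions |
|---|---|---|---|
| $\ell_p$, $p>2$ | $F$ | $1/(p-1)$ | they are relatively compact |
| $\ell_p$, $p<2$ | $K$ | $p-1$ | they are relatively compact |
| $L_p$, $p>2$ | $F$ | $p'/2$ | convergence in measure implies norm convergence |
| $L_p$, $p<2$ | $K$ | $2/p'$ | convergence in measure implies norm convergence |

In each row, the property holds if $F,K$ are continuous and monotone and the indicated mapping is flat at the critical exponent. It can fail if that mapping is Hölder at the critical exponent, even when the other mapping is linear.

For linear mappings in $\ell_p$, compactness follows from Pitt's theorem, which has multilinear and polynomial extensions (see [2, 8]). Our mappings need not be compact. For instance, $x\mapsto(|x_j|^{p-2}x_j)$ is monotone, locally Lipschitz and noncompact from $\ell_p$ to $\ell_{p'}$ when $p>2$. To our knowledge, the characterizations and the critical exponents are new.

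## 2. PRELIMINARIES

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

**Lemma 2.1.** [17, Chapters 26 and 32] *An everywhere defined monotone mapping is locally bounded. If it is continuous, then it is maximal monotone, its set of zeros is closed and convex, and its graph is sequentially closed in the weak $\times$ norm topology.*

**Lemma 2.2.** (Troyanski; see [17, Chapter 32]) *The space $X$ has an equivalent norm whose normalized duality mapping $J$ is single-valued, continuous and strictly monotone, and for which $\langle Jy_n-Jy,y_n-y\rangle\to0$ implies $y_n\to y$.*

**Lemma 2.3.** [10] *Let $\Gamma\ni0$ be a closed convex subset of a reflexive space $E$. Let $T:\Gamma\to E^*$ be continuous and monotone, with $\langle Tz,z\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$. Then some $z\in\Gamma$ satisfies $\langle Tz,z'-z\rangle\ge0$ for all $z'\in\Gamma$.*

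**Lemma 2.4.** [1, 12]

(i) *(Pitt) Every bounded linear mapping $\ell_r\to\ell_s$ with $1\le s<r<\infty$ is compact.*

(ii) *(Kadec–Pełczyński) For $r>2$, a closed subspace of $L_r$ that embeds isomorphically in $L_{r'}$ is complemented and isomorphic to a Hilbert space.*

(iii) *The space $\ell_p\times\ell_2$ embeds as a complemented subspace of $L_p$ so that the unit vectors of $\ell_p$ go to normalized disjointly supported functions.*

**Definition 2.1.** A sequence $\{x_n\}$ has an *upper $r$-estimate* if $\|\sum_{n\in I}x_n\|\le M|I|^{1/r}$ for some $M$ and all finite sets $I$. A space has property $(U_r)$ if every weakly null sequence has a subsequence with an upper $r$-estimate.

**Lemma 2.5.** (see [1, 12]) *The space $\ell_p$ has $(U_p)$, and $L_p$ has $(U_2)$ for $p\ge2$. A bounded sequence in $L_p$ that tends to $0$ in measure is weakly null and has a subsequence with an upper $p$-estimate.*

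These are the usual gliding hump results. A subsequence is a summable perturbation of a disjointly supported sequence or, for $(U_2)$, of a block sequence of the Haar basis.

**Definition 2.2.** An *approximate solution sequence* of (1.1) is a bounded sequence $\{(u_n,v_n)\}\subset X\times X^*$ with $Fu_n-v_n\to0$ and $Kv_n+u_n\to0$.

**Definition 2.3.** A mapping $B:C\subset X\to X^*$ is *isotropic* if $\langle Bc-Bc',c-c'\rangle=0$ for all $c,c'\in C$.

## 3. MAIN RESULT

Unless a pair $F,K$ is being constructed, we assume the following.

**Conditions**

(C1) $X$ is a reflexive real Banach space.

(C2) $F:X\to X^*$ and $K:X^*\to X$ are continuous and monotone, and $S=\operatorname{Sol}(F,K)$.

The first lemma is essentially known (compare [3, 7]).

**Lemma 3.1.** (i) *The sets $S$ and $F(S)$ are closed and convex. The mapping $F|_S$ is an isotropic affine homeomorphism onto $F(S)$ with inverse $-K$, and it is bounded on bounded subsets of $S$.*

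(ii) *Let $\{(u_n,v_n)\}$ be an approximate solution sequence with $u_n\rightharpoonup u$, and put $v=Fu$. Then $u\in S$, $v_n\rightharpoonup v$, $Fu_n\rightharpoonup Fu$, $Kv_n\rightharpoonup Kv$, and*
$$\langle Fu_n-Fu,u_n-u\rangle\to0,\qquad\langle v_n-v,Kv_n-Kv\rangle\to0.$$

*Proof.* The mapping $A(u,v)=(Fu-v,Kv+u)$ is continuous and monotone on $X\times X^*$, and its zero set is the graph of $F|_S$. By Lemma 2.1 this graph is convex, so $S$ is convex and $F|_S$ is affine. Both $S$ and $F(S)=\{v:v=F(-Kv)\}$ are closed by continuity. A continuous affine mapping on a convex set has at most linear growth, as one sees by contracting the set towards one of its points.

If $A(u,v)=0$, then for every $(x,y)\in X\times X^*$,
$$\langle Fx-Fu,x-u\rangle+\langle y-v,Ky-Kv\rangle=\langle A(x,y),(x-u,y-v)\rangle.\tag{3.1}$$
Both terms on the left are nonnegative. Taking $A(x,y)=0$ gives isotropy.

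In (ii), every weak cluster point of $\{(u_n,v_n)\}$ is a zero of $A$ by Lemma 2.1. This gives $u\in S$ and the three weak limits. The last assertion follows from (3.1). ∎

The formula in the next proof is suggested by the kernel average extension of Bauschke and Wang [4].

**Lemma 3.2.** *Let $C\subset X$ be nonempty, closed and convex, and let $B:C\to X^*$ be continuous, affine and isotropic. Then $B$ has a continuous monotone extension $F:X\to X^*$ with $\langle Fx-Bc,x-c\rangle>0$ for all $x\notin C$ and $c\in C$.*

*Proof.* After translations, assume that $0\in C$ and $B0=0$. Use the norm of Lemma 2.2. Fix $x\in X$, and define $T(c,Bc)=(J(c-x),c-x)$ on the graph of $B$. By isotropy, $T$ is monotone and
$$\langle T(c,Bc),(c,Bc)\rangle=\langle J(c-x),c\rangle-\langle Bc,x\rangle.$$
Since $B$ has at most linear growth, Lemma 2.3 applies. It gives $c\in C$ such that, with $y=x-c$,
$$\langle Jy,c'-c\rangle+\langle Bc'-Bc,y\rangle\le0\quad\text{for all }c'\in C.\tag{3.2}$$
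Put $Fx=Bc+Jy$. Adding (3.2) for two points $x_i=c_i+y_i$ and using isotropy, we get
$$\langle Fx_1-Fx_2,x_1-x_2\rangle\ge\langle Jy_1-Jy_2,y_1-y_2\rangle.\tag{3.3}$$
Taking $x_1=x_2$ shows that $c$ is unique. Thus $F$ is well defined and monotone. For $x\in C$ we have $c=x$, so $F$ extends $B$, and (3.3) gives the strict inequality.

If $x_n\to x$, then $\{Fx_n\}$ is bounded by Lemma 2.1. Hence $y_n\to y$ by (3.3) and Lemma 2.2. Therefore $c_n\to c$ and $Fx_n\to Fx$. ∎

**Theorem 3.1.** *A nonempty set $C\subset X$ is the solution set of a pair satisfying (C2) if and only if it is closed and convex and admits an isotropic affine homeomorphism $B$ onto a closed subset of $X^*$.*

*Proof.* Necessity is Lemma 3.1. Conversely, let $F$ and $K$ be the extensions of $B$ and $-B^{-1}$ given by Lemma 3.2. Then $C\subset S$. For $u\in S$ and $c\in C$, Lemma 3.1 gives $\langle Fu-Bc,u-c\rangle=0$, so $u\in C$. ∎

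For Lipschitz mappings we use Lindenstrauss's linearization method [14], keeping track of monotonicity.

**Lemma 3.3.** *Let $F:X\to X^*$ be monotone and locally Lipschitz, and let it be affine and isotropic on a nonempty convex set $C$. Then there is a skew mapping $F_0$ with $F_0(c-c')=Fc-Fc'$ for all $c,c'\in C$.*

*Proof.* Let $V=\operatorname{span}(C-C)=\bigcup_{t>0}t(C-C)$, and let $B:V\to X^*$ be the linear part of $F|_C$. Choose an open ball $U$, centered in $C$, on which $F$ is $M$-Lipschitz. Differences of points of $C\cap U$ still span $V$.

Let $E\subset X$ be a finite-dimensional subspace, and write $E=W\oplus W'$ with $W=E\cap V$. There is $c\in C\cap U$ with $c+w\in C\cap U$ for all small $w\in W$: take a relative interior point of a suitable polytope in $C\cap U$. Let $\rho,\rho'$ be smooth probability densities on $W,W'$ supported near $0$. For $x\in c+E$ near $c$ and $0<\varepsilon\le1$, put
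$$F_\varepsilon x=\iint F(x+w+\varepsilon w')\rho(w)\rho'(w')\,dw\,dw'.$$
This mapping is smooth, monotone and $M$-Lipschitz. Its derivative $T_\varepsilon:E\to X^*$ at $c$ is therefore monotone, with norm at most $M$. For $e\in W$, as $\varepsilon\to0$,
$$T_\varepsilon e=-\iint F(c+w+\varepsilon w')\,\partial_e\rho(w)\rho'(w')\,dw\,dw'\to-\int(Fc+Bw)\,\partial_e\rho(w)\,dw=Be.$$

Take pointwise weak cluster points, first as $\varepsilon\to0$ and then along the net of subspaces $E$. We obtain a bounded linear monotone $T:X\to X^*$ that extends $B$. The form of $T+T^*$ is positive semidefinite, and $\langle Ty,y\rangle=0$ on $V$. By the Cauchy–Schwarz inequality, $T+T^*$ vanishes on $V$. Thus $F_0=(T-T^*)/2$ is as required. ∎

**Theorem 3.2.** *Let $X$ be separable, let $C\subset X$ be nonempty, and let $Y=\overline{\operatorname{span}}(C-C)$. The following are equivalent:*

(i) *$C$ is the solution set of a pair of locally Lipschitz monotone mappings;*

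(ii) *$C$ is the solution set of a pair of Lipschitz monotone mappings;*

(iii) *$C$ is closed and convex, and there are skew mappings $F_0:X\to X^*$ and $K_0:X^*\to X$ with $K_0F_0y=-y$ for all $y\in Y$.*

*Proof.* Clearly (ii) implies (i). If (i) holds, Lemma 3.1 lets us apply Lemma 3.3 to $F$ on $C$ and to $K$ on $F(C)$. This gives $K_0F_0(c-c')=-(c-c')$, and (iii) follows.

Assume (iii). Replacing $F,K$ by $F(\cdot-u_0)$, $K-u_0$ translates the solution set by $u_0$, so we may assume that $0\in C$. By separability, $C=\bigcap_n\{f_n\le a_n\}$ with $\|f_n\|\le1$ and $a_n\ge0$. Define the Lipschitz monotone mappings
$$K=K_0,\qquad Fu=F_0u+\sum_n2^{-n}(f_n(u)-a_n)_+f_n.$$
Every point of $C$ is a solution. Conversely, if $u=-K_0Fu$, then
$$0=\langle Fu,u\rangle=\sum_n2^{-n}(f_n(u)-a_n)_+f_n(u),$$
which forces $u\in C$. ∎

**Corollary 3.1.** *Let $C$ be nonempty, closed and convex, and let $Y=\overline{\operatorname{span}}(C-C)$. Then $C$ is the solution set of a Lipschitz monotone pair*

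(a) *always, if $X=\ell_2$;*

(b) *exactly when $\dim Y<\infty$, if $X=\ell_p$ with $p\ne2$;*

(c) *exactly when $Y$ is complemented and isomorphic to a Hilbert space, if $X=L_p$.*

*Proof.* Suppose that $Y$ is complemented and isomorphic to a Hilbert space. Then there are a Hilbert space $H$ of even or infinite dimension and bounded linear mappings $\iota:H\to X$ and $P:X\to H$ with $P\iota=I$ and $Y\subset\iota H$. Choose a skew $\Theta$ on $H$ with $\Theta^2=-I$. Then $F_0=P^*\Theta P$ and $K_0=\iota\Theta\iota^*$ satisfy (iii). This proves sufficiency in all three cases.

Now assume (iii) and $p\ne2$. In $\ell_p$, Pitt's theorem makes $K_0F_0$ compact, so $\dim Y<\infty$. In $L_p$, the mapping $F_0$ embeds $Y$ isomorphically in $L_{p'}$. If $p>2$, apply Lemma 2.4(ii) to $Y$. If $p<2$, apply it to $F_0Y$, and note that a projection $Q$ onto $F_0Y$ gives the projection $-K_0QF_0$ onto $Y$. ∎

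Below the Lipschitz class, linearization is not available. The following averaging argument replaces it.

**Lemma 3.4.** *Let $1<r,s<\infty$. Let $F$ be monotone, with $F0=0$, and $(r'/s)$-flat at $0$. Suppose that $\{x_n\}$, $\{Fx_n\}$ and $\{y_n\}$ are weakly null and that $\langle Fx_n,x_n\rangle\to0$. If $\{x_n\}$ has an upper $r$-estimate and $\{y_n\}$ has an upper $s$-estimate, then $\langle Fx_n,y_n\rangle\to0$.*

*Proof.* Otherwise, after passing to a subsequence and possibly replacing $\{y_n\}$ by $\{-y_n\}$, we have $\langle Fx_n,y_n\rangle\ge\delta>0$. Fix $m\in\mathbb N$ and put $t=m^{-1/r'-1/s}$. Choose $\varepsilon>0$ with $2\varepsilon+tm\varepsilon\le t\delta/2$.

We can choose inductively a set $I$ of $m$ indices such that $|\langle Fx_i,x_j\rangle|\le\varepsilon$ for all $i,j\in I$, and $|\langle Fx_i,y_j\rangle|\le\varepsilon$ for distinct $i,j\in I$. Put
$$\bar x=\frac1m\sum_{i\in I}x_i,\qquad\bar y=\sum_{i\in I}y_i,\qquad z_m=\bar x+t\bar y.$$
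For $i\in I$, monotonicity gives
$$\langle Fz_m,z_m-x_i\rangle\ge\langle Fx_i,z_m-x_i\rangle\ge-2\varepsilon+t(\delta-m\varepsilon)\ge t\delta/2.$$
Averaging over $i$ yields $\langle Fz_m,\bar y\rangle\ge\delta/2$. If $M$ is a constant for both upper estimates, then
$$\|Fz_m\|\ge\frac{\delta}{2M}m^{-1/s},\qquad\|z_m\|\le2Mm^{-1/r'}.$$
As $m\to\infty$, this contradicts flatness. ∎

**Theorem 3.3.** *Assume (C1) and (C2). Let $\{(u_n,v_n)\}$ be an approximate solution sequence with $u_n\rightharpoonup u$, and put $v=Fu$. Then $u\in S$, and $u_n\to u$ and $v_n\to v$ in each of the following cases:*

(a) *$p>2$, $X$ has $(U_p)$ (for example, $X=\ell_p$), and $F$ is $\frac1{p-1}$-flat at $u$;*

(b) *$p<2$, $X^*$ has $(U_{p'})$ (for example, $X=\ell_p$), and $K$ is $(p-1)$-flat at $v$;*

(c) *$p>2$, $X=L_p$, $u_n\to u$ in measure, and $F$ is $\frac{p'}2$-flat at $u$;*

(d) *$p<2$, $X=L_p$, $u_n\to u$ in measure, and $K$ is $\frac2{p'}$-flat at $v$.*

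*Proof.* By continuity and Definition 2.2, the four statements $u_n\to u$, $Fu_n\to Fu$, $v_n\to v$ and $Kv_n\to Kv$ are equivalent. Suppose that they fail. Lemma 3.1(ii) supplies the convergence hypotheses of Lemma 3.4 for $F(u+\cdot)-Fu$ with $x_n=u_n-u$, and for $K(v+\cdot)-Kv$ with $x_n=v_n-v$.

*Cases (a) and (c).* Put $w_n=Fu_n-Fu$. Along a subsequence, $\|w_n\|\ge\delta>0$, and there are unit vectors $e_n\rightharpoonup e$ with $\langle w_n,e_n\rangle=\|w_n\|$. Then $y_n=e_n-e$ is weakly null and $\liminf\langle w_n,y_n\rangle\ge\delta$. A further subsequence has the upper estimates of Lemma 3.4, with $(r,s)=(p,p)$ in case (a) and, by Lemma 2.5, with $(r,s)=(p,2)$ in case (c). This contradicts Lemma 3.4.

*Case (b).* Apply the argument of case (a) to $K$ on $X^*$, with $r=s=p'$.

*Case (d).* The sequence $w_n=Kv_n-Kv=(Kv_n+u_n)-(u_n-u)$ is bounded and tends to $0$ in measure. The same holds for $y_n=|w_n|^{p-1}\operatorname{sgn}w_n$ in $L_{p'}$. Pass to a subsequence with $\|w_n\|\ge\delta>0$. Lemmas 2.5 and 3.4, with $(r,s)=(2,p')$, give $\|w_n\|_p^p=\langle y_n,w_n\rangle\to0$ along a further subsequence, a contradiction. ∎

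If $\{u_n\}\subset S$ is bounded, then $\{(u_n,Fu_n)\}$ is an approximate solution sequence by Lemma 3.1. Thus Theorem 3.3 proves the four properties in the table of Section 1. In the first row it leads to an exact description.

**Corollary 3.2.** *Let $X=\ell_p$ with $p>2$. The nonempty bounded solution sets of continuous monotone pairs in which $F$ is $\frac1{p-1}$-flat are exactly the nonempty compact convex sets.*

*Proof.* One direction follows from Lemma 3.1 and Theorem 3.3. Conversely, let $C$ be nonempty, compact and convex. The formulas $(Fx)_{2n-1}=-2^{-n}x_{2n}$ and $(Fx)_{2n}=2^{-n}x_{2n-1}$ define an injective skew mapping, so $F|_C$ is a homeomorphism onto a compact set. Let $K$ extend $-(F|_C)^{-1}$ as in Lemma 3.2. Then $C\subset S$. If $u\in S$, isotropy and the strict inequality in Lemma 3.2 give $Fu\in F(C)$, so $u\in C$. ∎

A single construction shows that all four exponents are sharp. Let $D$ denote the closed unit ball of $\ell_1$.

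**Lemma 3.5.** *Let $2\le r,s<\infty$ with $\alpha:=r'/s<1$, and let $X=\ell_r\times\ell_s$. Define the skew mapping $K:\ell_{r'}\times\ell_{s'}\to X$ by $K(a,b)=(-b,a)$. Then there is an $\alpha$-Hölder monotone $F:X\to X^*$ such that*
$$\operatorname{Sol}(F,K)=D\times\{0\},\qquad F(x,0)=(0,x)\quad\text{for }x\in D.$$

*Proof.* The positive constants $c,M$ below depend only on $r,s$ and may change from line to line. We first construct a convex function $\Phi(x,b)$ on $\ell_r\times D$ that vanishes for $x=b$, is smooth in $x$, and is uniformly convex in $b$. We then take $F$ to be the monotone mapping of an associated saddle function.

**Step 1: A function of two real variables.** Fix a convex $C^2$ function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,\infty)$. Then $\tau-2\le\theta(\tau)\le(\tau-1)_+$. Let $H$ be the even convex $C^1$ function with $H(0)=0$, $H''(\beta)=|\beta|^{s'-2}$ for $0<|\beta|<2$, and $H''(\beta)=0$ for $|\beta|>2$. It is Lipschitz. Put
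$$g(\omega,\beta)=\theta(\omega^2+|\beta|)+H(\beta)+|\omega|^r.$$
This function is convex and, for some constant $c_1$,
$$|\omega|^r\le g\le2|\omega|^r+c_1|\beta|,\qquad0\le\partial_\omega^2g\le M\big(|\omega|^{r-2}+\mathbf 1_{\{|\beta|>1/2\}}\big).\tag{3.4}$$
For the last bound, note that $\partial_\omega^2\,\theta(\omega^2+|\beta|)$ is bounded and vanishes when $\omega^2\le\frac12$ and $|\beta|\le\frac12$.

For fixed $\xi\in\mathbb R$ we also have, in the sense of measures,
$$\frac{d^2}{d\beta^2}\,g(\xi-\beta,\beta)\ge\tfrac12\min\{1,|\beta|\}^{s'-2}.\tag{3.5}$$
Indeed, all three summands are convex in $\beta$. The bound comes from $H$ for $|\beta|<2$, and from the first summand for $|\beta|>2$.

**Step 2: One scale.** For $N>0$, $w\in\ell_r$ and $b\in D$, put
$$G_N(w,b)=\frac1N\sum_jg(N^{1/r}w_j,Nb_j).$$
At most $2N$ indices satisfy $N|b_j|>\frac12$. Hence (3.4) and Hölder's inequality give
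$$\|w\|_r^r\le G_N\le2\|w\|_r^r+c_1,\qquad\frac{d^2}{d\tau^2}\Big|_{\tau=0}G_N(w+\tau\xi,b)\le M(1+\|w\|_r^{r-2})\|\xi\|_r^2.$$

Let $R=(c_1+2)^{1/r}$ and $\Gamma_N=\theta(G_N-c_1)$. The function $\Gamma_N$ is convex and satisfies $\Gamma_N\ge\|w\|_r^r-R^r$. It vanishes for $\|w\|_r\le\frac12$, and it differs from $G_N$ by a constant for $\|w\|_r\ge R$.

The functions $G_N(\cdot,b)$ and $\Gamma_N(\cdot,b)$ are convex and bounded on balls, hence Lipschitz on balls, uniformly in $N$ and $b$. By the chain rule, the second derivatives of $\Gamma_N(\cdot,b)$ in unit directions are also bounded on balls, uniformly in $N$ and $b$.

Let $\lambda$ be a common Lipschitz constant of the functions $\Gamma_N(\cdot,b)$ on the ball of radius $5R$, and put
$$\Psi_N(w,b)=\inf_{z\in\ell_r}\big\{\Gamma_N(z,b)+\lambda\|w-z\|_r\big\}.$$
This function is nonnegative, jointly convex and $\lambda$-Lipschitz in $w$. It equals $\Gamma_N$ for $\|w\|_r\le4R$, since $\Gamma_N(\cdot,b)$ has a subgradient of norm at most $\lambda$ there.

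Comparison with $z=0$ shows that the infimum may be restricted to those $z$ with $\|z\|_r^r-R^r\le\lambda\|z\|_r$. These lie in a fixed ball. By weak compactness and Fatou's lemma, the infimum is attained and $\Psi_N$ is lower semicontinuous, where $D$ carries the $\ell_{s'}$ norm. Testing with $z\pm\xi$ for a minimizer $z$ when $\|\xi\|_r\le1$, and using the Lipschitz bound otherwise, we obtain
$$\Psi_N(w+\xi,b)+\Psi_N(w-\xi,b)-2\Psi_N(w,b)\le M\min\{\|\xi\|_r,\|\xi\|_r^2\}.\tag{3.6}$$

**Step 3: The sum over all scales.** For $x\in\ell_r$ and $b\in D$, define
$$\Phi(x,b)=\sum_{h\in2^{\mathbb Z}}h^{1+\alpha}\,\Psi_{N(h)}\Big(\frac{x-b}h,b\Big),\qquad N(h)=h^{-r'}.$$
Only the terms with $h<2\|x-b\|_r$ can be nonzero, and each is at most $\lambda h^\alpha\|x-b\|_r$. Thus $\Phi$ is convex and lower semicontinuous, and
$$0\le\Phi(x,b)\le M\|x-b\|_r^{1+\alpha}.\tag{3.7}$$
Since $0<\alpha<1$, summing (3.6) separately over $h\le\|\xi\|_r$ and $h>\|\xi\|_r$ gives
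$$\Phi(x+\xi,b)+\Phi(x-\xi,b)-2\Phi(x,b)\le M\|\xi\|_r^{1+\alpha}.\tag{3.8}$$

**Step 4: Uniform convexity in $b$.** Fix $x$ and distinct $b^0,b^1\in D$. Put
$$\Delta=b^1-b^0,\quad d=\|\Delta\|_{s'},\quad\sigma=\|\Delta\|_r,\quad b^\tau=b^0+\tau\Delta,\quad\varphi(\tau)=\Phi(x,b^\tau).$$
We claim that the positive measure $\varphi''$ satisfies
$$\varphi''\big((0,1)\big)\ge c\,d^{1+1/\alpha}.\tag{3.9}$$

The open set $O=\{\tau\in(0,1):\|x-b^\tau\|_r>\sigma/4\}$ has measure at least $\frac12$. Given $\tau_0\in O$, choose $h\in2^{\mathbb Z}$ with $R<\|x-b^{\tau_0}\|_r/h<4R$. Then $h>\sigma/(16R)$. Put $N=N(h)$, so that $N^{1/r}/h=N$. Near $\tau_0$, the term of $\varphi$ with index $h$ is, up to an additive constant,
$$h^{1+\alpha}N^{-1}\sum_jg(Nx_j-Nb_j^\tau,Nb_j^\tau).$$
All the other terms are convex. Put $\mu_j=\min\{1,N|b_j^\tau|\}$, and sum from now on only over $j$ with $\Delta_j\ne0$. These $\mu_j$ are positive for all but countably many $\tau$. By (3.5), near $\tau_0$,
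$$\varphi''\ge\tfrac12h^{1+\alpha}N\sum_j\Delta_j^2\mu_j^{s'-2}.$$
Since $\sum_j\mu_j^{s'}\le\sum_j\mu_j\le N$, Hölder's inequality gives
$$d^2\le\Big(\sum_j\Delta_j^2\mu_j^{s'-2}\Big)\Big(\sum_j\mu_j^{s'}\Big)^{2/s'-1}\le N^{2/s'-1}\sum_j\Delta_j^2\mu_j^{s'-2}.$$
Now $N^{2-2/s'}=N^{2/s}=h^{-2\alpha}$. Therefore $\varphi''\ge\frac12h^{1-\alpha}d^2$ near $\tau_0$, and so $\varphi''\ge c\,\sigma^{1-\alpha}d^2$ on $O$.

Finally, $1/s'=(1-\alpha)+\alpha/r$, so $d\le\|\Delta\|_1^{1-\alpha}\sigma^\alpha\le2\sigma^\alpha$. This proves (3.9).

**Step 5: The mapping $F$.** For $(x,y)\in X$, put
$$L(x,y)=\min_{b\in D}\{\Phi(x,b)-\langle b,y\rangle\}.$$
The minimum exists because $D$ is weakly compact in $\ell_{s'}$. The function $L$ is convex and locally bounded in $x$. It is concave and $1$-Lipschitz in $y$.

Let $b^0,b^1$ be minimizers for $(x,y^0)$ and $(x,y^1)$. The one-sided derivatives of $\varphi$ on $(0,1)$ then lie between $\langle\Delta,y^0\rangle$ and $\langle\Delta,y^1\rangle$. By (3.9), $\|b^1-b^0\|_{s'}\le M\|y^1-y^0\|_s^\alpha$. In particular, the minimizer $b(x,y)$ is unique. Testing each of the minima at $y$ and $y+\eta$ with the other minimizer gives
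$$-M\|\eta\|_s^{1+\alpha}\le L(x,y+\eta)-L(x,y)+\langle b(x,y),\eta\rangle\le0.\tag{3.10}$$

Testing with $b(x,y)$ shows that $L(\cdot,y)$ also satisfies (3.8). Hence any subgradient $a(x,y)$ of $L(\cdot,y)$ at $x$ satisfies
$$0\le L(x+\xi,y)-L(x,y)-\langle a(x,y),\xi\rangle\le M\|\xi\|_r^{1+\alpha}.\tag{3.11}$$
Thus $a(x,y)$ is the partial derivative of $L$ in $x$.

Define $F(x,y)=(a(x,y),b(x,y))$. For $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$, the estimates (3.10) and (3.11) give
$$L(\tilde x,y)-L(x,\tilde y)\ge\langle Fz,\tilde z-z\rangle.$$
Interchanging $z$ and $\tilde z$ and adding shows that $F$ is monotone.

**Step 6: Hölder continuity.** We pass from separate to joint smoothness by the classical dyadic argument for finite differences. Fix $z=(x,y)$, and for $\zeta=(\xi,\eta)$ put
$$Q(\zeta)=L(x+\xi,y+\eta)-L(x+\xi,y)-L(x,y+\eta)+L(x,y).$$
The quantity $Q(2\xi,\eta)-2Q(\xi,\eta)$ is a difference of two second differences of $L$ in $x$. Likewise, $Q(2\xi,2\eta)-2Q(2\xi,\eta)$ is a difference of two second differences in $y$. By (3.10) and (3.11),
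$$|Q(2\zeta)-4Q(\zeta)|\le M\|\zeta\|^{1+\alpha}.$$
Also $|Q(2^n\zeta)|\le2^{n+1}\|\eta\|_s$, so $4^{-n}Q(2^n\zeta)\to0$. Telescoping gives
$$|Q(\zeta)|\le M\sum_{n\ge0}4^{-n}2^{n(1+\alpha)}\|\zeta\|^{1+\alpha}\le M\|\zeta\|^{1+\alpha}.$$

Put $L'=(a,-b)$ and $E(z,\zeta)=L(z+\zeta)-L(z)-\langle L'(z),\zeta\rangle$. The last bound, (3.10) and (3.11) yield $|E(z,\zeta)|\le M\|\zeta\|^{1+\alpha}$. Moreover,
$$\langle L'(z+\zeta)-L'(z),\zeta'\rangle=E(z,\zeta+\zeta')-E(z,\zeta)-E(z+\zeta,\zeta').$$
Taking the supremum over $\|\zeta'\|=\|\zeta\|$ shows that $L'$, and hence $F$, is $\alpha$-Hölder.

**Step 7: The solutions.** Equation (1.1) reads $x=b(x,y)$, $y=-a(x,y)$. If $x=b(x,y)$, then $x\in D$, and testing with $b=x$ and using (3.7) gives
$$L(x+\xi,y)-L(x,y)\le\Phi(x+\xi,x)\le M\|\xi\|_r^{1+\alpha}.$$
Hence $a(x,y)=0$. Every solution therefore lies in $D\times\{0\}$. Conversely, for $x\in D$, (3.7) shows that $b(x,0)=x$. Then $a(x,0)=0$, and $(x,0)$ is a solution. ∎

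**Theorem 3.4.** *Let $X=\ell_p$ or $X=L_p$, with $p\ne2$. There are monotone $F,K$ and a normalized disjointly supported sequence $\{f_j\}\subset X$ such that*
$$\operatorname{Sol}(F,K)=\Big\{\sum_jt_jf_j:\sum_j|t_j|\le1\Big\}.$$
*The mapping indicated in the table of Section 1 is Hölder with the critical exponent, and the other mapping is skew. In particular, the property in that row of the table fails.*

*Proof.* For $p>2$, apply Lemma 3.5 with $(r,s)=(p,p)$ or $(r,s)=(p,2)$. This gives the required pair on $X_0=\ell_p\times\ell_p$ or $X_0=\ell_p\times\ell_2$, with exponent $1/(p-1)$ or $p'/2$.

For $p<2$, apply Lemma 3.5 with $(r,s)=(p',p')$ or $(r,s)=(2,p')$, and pass to the monotone pair
$$\tilde F=K,\qquad\tilde Ku=-F(-u)$$
on the dual space $X_0=\ell_p\times\ell_p$ or $X_0=\ell_2\times\ell_p$. Its solution set is $\{v:v=F(-Kv)\}=\{0\}\times D$, and $\tilde K$ has exponent $p-1$ or $2/p'$.

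In each case there are bounded linear $\iota:X_0\to X$ and $P:X\to X_0$ with $P\iota=I$, where $\iota$ sends the unit vectors of the factor containing $D$ to a normalized disjointly supported sequence. For $L_p$ this is Lemma 2.4(iii). Replacing a pair $(F,K)$ on $X_0$ by $(P^*FP,\iota K\iota^*)$ preserves monotonicity, skewness and Hölder exponents. The new equation is $u+\iota KFPu=0$, whose solution set is $\iota\operatorname{Sol}(F,K)$.

The solutions $f_j$ have norm $1$ and tend to $0$ weakly. In $L_p$ they also tend to $0$ in measure. ∎

## 4. APPLICATION

Call a continuous monotone pair on $\ell_p$ *subcritical* if either $p>2$ and $F$ is $\frac1{p-1}$-flat, or $p<2$ and $K$ is $(p-1)$-flat. For $p\ne2$, every locally Lipschitz monotone pair is subcritical.

### 4.1. Hammerstein Type Equations with a Right-Hand Side

**Corollary 4.1.** *Let $(F,K)$ be subcritical, with $F$ bounded on bounded sets. If $\{u_n\}$ is bounded and $u_n+KFu_n\to f$, then a subsequence converges in norm to a solution of $u+KFu=f$. Thus $I+KF$ is proper on bounded closed sets.*

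*Proof.* The sequence $\{(u_n,Fu_n)\}$ is an approximate solution sequence for the subcritical pair $(F,K-f)$. Apply Theorem 3.3 to a weakly convergent subsequence. ∎

### 4.2. Split Equality Hammerstein Type Equation Problems

Let $\Lambda$ be the solution set of (1.2).

**Corollary 4.2.** *Let $(F_i,K_i)$ be subcritical pairs on $\ell_{p_i}$, $i=1,2$. Let $\{(u_n,v_n)\}$ and $\{(w_n,q_n)\}$ be approximate solution sequences for them, with $T_1u_n-S_1w_n\to0$. Then $\Lambda\ne\emptyset$ and $\operatorname{dist}((u_n,w_n),\Lambda)\to0$. If $\{(u_n,w_n)\}$ converges weakly, then it converges in norm. If the four mappings are locally Lipschitz, then $\Lambda$ is finite-dimensional.*

*Proof.* By Theorem 3.3, every subsequence of $\{(u_n,w_n)\}$ has a further subsequence that converges in norm to a pair of solutions $(u,w)$. This pair satisfies $T_1u=S_1w$. The last assertion follows from Theorem 3.2 and Corollary 3.1. ∎

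**Remark 4.1.** The convergence statements fail at the critical exponent, even when (1.2) has a unique solution. Take $(F_1,K_1)$ from Theorem 3.4, let $T_1$ be compact and injective, and let $F_2,K_2,S_1$ be zero. Then $\Lambda=\{(0,0)\}$. The sequences $u_n=f_n$, $v_n=F_1f_n$, $w_n=q_n=0$ are bounded and their residuals tend to $0$, but $\|u_n\|=1$.

## 5. EXAMPLE

Compactness persists for Hölder exponents above the critical one. Finite dimensionality, however, can fail for a pair that is Hölder of every exponent below $1$ on bounded sets.

**Example 5.1.** Regard $X=\ell_p$, with an equivalent norm, as a space of sequences in $\mathbb R^2$. Let $\xi^\perp$ denote $\xi$ rotated through a right angle. Put
$$\chi(t)=\min\{1,(3-t)_+\},\qquad\kappa(t)=9\min\{2,(t-1)_+\},\qquad f(\xi)=\chi(|\xi|)\xi^\perp+\kappa(|\xi|)\frac\xi{|\xi|},$$
with $f(0)=0$. The mapping $f$ is bounded and Lipschitz.

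Its second term is the gradient of a convex function, whose Hessian is at least $\frac92I$ for $2<|\xi|<3$. The symmetric part of the derivative of the first term is at least $-3I$ on this annulus and vanishes almost everywhere outside it. Hence $f$ is monotone.

With $\rho_n=2^{-n^2}$, define
$$Fx=(2^{-n}x_n^\perp)_n,\qquad Kv=\big(\rho_nf(2^nv_n/\rho_n)\big)_n.$$
Then $F$ is skew and $K$ is monotone. For every $\beta\in(0,1)$,
$$\|Kv-K\tilde v\|\le M\sum_n2^{n\beta-n^2(1-\beta)}\,\|v-\tilde v\|^\beta,$$
so $K$ is $\beta$-Hölder. With $\xi=x_n/\rho_n$, the $n$th coordinate of (1.1) becomes
$$(1-\chi(|\xi|))\,\xi+\kappa(|\xi|)\frac{\xi^\perp}{|\xi|}=0,$$
which holds exactly when $|\xi|\le1$. The solution set is therefore the infinite-dimensional compact set $\{x:|x_n|\le\rho_n\text{ for all }n\}$.

## 6. CONCLUSIONS

We have characterized the solution sets of monotone Hammerstein type equations for continuous mappings in reflexive spaces and for Lipschitz mappings in separable reflexive spaces. For $p\ne2$, we have also found the exact Hölder exponents that govern compactness in $\ell_p$ and concentration in $L_p$.

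For subcritical pairs, any weakly convergent method with bounded iterates and vanishing residuals converges strongly. This contrasts with Hilbert space, where even the proximal point method can converge only weakly [9]. It also shows that the passage in [5] from Lipschitz to uniformly continuous mappings changes which solution sets can occur.

We have not characterized the solution sets in each individual Hölder class. The mappings in Theorem 3.4 are abstract monotone mappings, and we do not claim that the exponents are sharp for superposition operators.
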